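# Tight Lower Bounds for the Iterative Computation of the MMOSPA Estimate From Particles

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum mean optimal sub-pattern assignment (MMOSPA) estimate of $n$ targets in $d$ dimensions can be computed from $N$ particles by enumerating the cells of a hyperplane arrangement. The usual alternative is to relabel and average the particles until nothing changes. We show that this is no shortcut in the worst case. For all fixed $n,d\ge2$, the iteration started at the mean takes $\Theta(N^{(n-1)d-1})$ steps in the worst case, which is also the order of the maximum number of cells. The worst-case number of local minima has the same order, as does the worst-case size of a smallest weight-independent candidate set. If the particles may be relabeled in any order, starting from their given labels, $\Omega(N^{(n-1)(d-1)})$ steps can still be necessary. For $n\ge5$ targets in the plane, 26 equally weighted particles can force $2^{\lfloor (n-2)/3\rfloor}$ such steps. The bounds need no complexity assumption. They concern these local methods and candidate sets, not arbitrary algorithms.**

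***Index Terms*—Target tracking, MMOSPA estimation, Wasserstein barycenter, local search, lower bounds.**

## I. Introduction

After targets have passed close to each other, the particles of a tracking filter disagree about which target is which, and their mean is a poor estimate. The MMOSPA estimate [2], [3] avoids this by relabeling the particles before averaging them. However, the best labels depend on the average that is being sought.

For example, consider two targets in the plane. Swapping the labels in one particle slightly turns the line through the two estimated positions. This can make a second swap worthwhile, which turns the line further, and so on. Such a chain can involve almost every particle once. With more targets or dimensions, one may ask whether the chain can be rewound and run again, and how often.

Baum, Willett, and Hanebeck [1] break the circular dependence by enumeration. For fixed $n$ and $d$, they construct $O(N^{nd-1})$ candidates, one of which gives the exact estimate. For two targets they need only $O(N^{d-1})$. They compare their method with the iterative algorithm of [3], started at the mean, and find the iteration faster for two targets in three dimensions.

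The same iteration is used for Wasserstein barycenters of point clouds [4], [5] and for feature matching [6]. For two targets it is the fixed-point method for $L_1$ principal component analysis [7]. Variants that optimize one permutation at a time appear in [6], [8]. Finite termination is known [6], and a cell count bounds the number of iterations, as it does for $k$-means [9]. We know of no earlier superlinear lower bound for this iteration with $n$ and $d$ fixed, and of no exponential one with $N$ and $d$ fixed.

The closest lower bounds concern other methods. Arthur and Vassilvitskii gave a superpolynomial bound for $k$-means [10], and a bound for the iterative closest point algorithm whose exponent grows with the dimension [11]. We borrow their idea of a large gadget that resets a smaller one. Vattani proved an exponential bound for planar $k$-means using a chain of gadgets [12]. His construction has been adapted to the Hartigan–Wong method with an adversarial update order [13] and to time-series averaging [14]. Exponential bounds for every update order are known for threshold networks of unrestricted rank [15].

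Two further difficulties arise here. A tight exponent requires a factor of order $N$ from every available dimension. Moreover, a particle must be matched one-to-one with the estimate, which restricts the directions in which a relabeling can move the estimate.

### A. Contribution

Throughout, $n,d\ge2$ and

$$D=(n-1)d-1 .$$

Table I summarizes the results. The upper bounds follow by removing translations from the arrangement of [1]. Our contribution is the lower bounds.

**Table I. Worst-case bounds. All runs start from the given labels.**

| Quantity | Regime | Bound | Result |
|---|---|---|---|
| Iterations | $n,d$ fixed | $\Theta(N^D)$ | Theorem 1 |
| Local minima | $n,d$ fixed | $\Theta(N^D)$ | Theorem 2 |
| Weight-independent candidates | $n,d$ fixed | $\Theta(N^D)$ | Corollary 1 |
| Steps, best update order | $n,d$ fixed | $\Omega(N^{(n-1)(d-1)})$ | Theorem 3 |
| Steps, best update order | $d=2$, $N=26$, $n\ge5$ | $\ge2^{\lfloor(n-2)/3\rfloor}$ | Theorem 4 |

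In particular, the two-target candidate set of [1] has optimal order among weight-independent sets. The general exponent $nd-1$ can be lowered by exactly $d$.

### B. Overview

Section II defines the algorithms and proves the upper bound. Section III builds a counter from abstract switches, and Section IV turns switches into particles. Section V proves the tight bounds. Section VI treats arbitrary update orders, and Section VII treats few particles in the plane. Section VIII concludes.

## II. Problem Description

We are given particles $x^{(1)},\dots,x^{(N)}\in(\mathbb R^d)^n$ with positive weights $w_i$ that sum to one. Let $P$ range over the $n!$ linear maps that permute the targets. An MMOSPA estimate minimizes

$$\operatorname{MOSPA}(y)=\frac1n\sum_{i=1}^N w_i\min_P\|y-Px^{(i)}\|^2 .$$

A *labeling* $\pi=(P_1,\dots,P_N)$ has the estimate $y_\pi=\sum_iw_iP_ix^{(i)}$. Expanding the squares gives

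$$n\operatorname{MOSPA}(y)=\min_\pi\big(\|y-y_\pi\|^2-\|y_\pi\|^2\big)+\sum_iw_i\|x^{(i)}\|^2 .\tag{1}$$

Hence the MMOSPA estimates are the vectors $y_\pi$ of largest norm.

We call $P$ *optimal for $x$ at $y$* if it maximizes $\langle y,Px\rangle$. Let $P_y(x)$ be the result of applying the first optimal permutation in a fixed order, and put

$$T(y)=\sum_iw_iP_y(x^{(i)}).$$

*Definition 1 (Iterative algorithm):* Start at the mean $y_0=\sum_iw_ix^{(i)}$ and set $y_{t+1}=T(y_t)$. The number of iterations is the number of $t$ with $y_{t+1}\ne y_t$.

*Definition 2 (Other update orders):* Let $\pi$ be the current labeling.

- A *partial step* selects any nonempty set of particles whose permutations are not optimal at $y_\pi$, and gives each a permutation that is optimal there.
- A *greedy step* selects one particle $i$ whose permutation is not optimal at $y_\pi-w_iP_ix^{(i)}$, and gives it a permutation that is optimal there.

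A *run* starts from the identity labeling and makes steps of one kind until none is possible.

Greedy steps are the block coordinate updates of [6]. Both kinds of step strictly increase $\|y_\pi\|$, so all runs are finite.

A vector is *centered* if its $n$ targets sum to zero. The centered vectors form a space $X$ of dimension $D+1$.

*Lemma 1:* For fixed $n$ and $d$, the number of iterations and the number of local minima of MOSPA are $O(N^D)$. Every local minimum satisfies $y=T(y)$.

*Proof:* As in [1], consider the $O(N)$ hyperplanes through the origin with nonzero normals $Px^{(i)}-P'x^{(i)}$. The labeling used by $T(y)$ depends only on the face of this arrangement that contains $y$. All normals lie in $X$. For fixed $D$, a central arrangement of $H$ hyperplanes in dimension $D+1$ has $O(H^D)$ faces [16]. Thus $T$ takes $O(N^D)$ values.

For $y=y_\pi$ we have $\langle y,T(y)\rangle\ge\|y\|^2$, so

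$$\|T(y)\|^2\ge\|y\|^2+\|T(y)-y\|^2 .$$

The iterates are therefore distinct until they become constant.

Finally, the labeling used by $T(y)$ attains the minimum in (1) at $y$. If $y$ is a local minimum of MOSPA, it is also a local minimum of this labeling's quadratic. Hence $y=T(y)$. □

## III. Switching Systems and a Counter

We first work with a threshold network in which each relabeling is a binary switch.

*Definition 3 (Switching system):* Each switch $k$ of a finite set has a vector $\beta_k$ and a threshold $c_k$. A *state* $s$ is the set of switches that are on. The *position* of $s$ and the *drive* of $k$ are

$$z(s)=\sum_{k\in s}\beta_k,\qquad \varphi_k(s)=\langle\beta_k,z(s)\rangle-c_k .$$

A switch that is off is *unstable* if $\varphi_k(s)>0$. For a switch that is on, we consider two rules:

- under the *plain rule*, it is unstable if $\varphi_k(s)<0$;
- under the *greedy rule*, it is unstable if $\varphi_k(s\setminus\{k\})<0$.

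A *move* flips a nonempty set of unstable switches, and a *full move* flips all of them. A state is *stable* if it has no unstable switch. The system is *regular* if no drive vanishes in any state.

*Remark 1:* There are finitely many states, so a sufficiently small perturbation of a regular system is regular and has the same moves.

### A. Construction

Fix integers $m,J\ge1$ and put $M=4m+4$. The counter has levels $j=1,\dots,J$, each with switches $(j,1),\dots,(j,M)$. Intuitively, four consecutive switches of a level do the following: wait until the level below is full, start emptying it, wait until it is empty, and release it.

All congruences below are modulo 4. Put

$$\lambda_q=1,\ -M-2,\ -1,\ M+2\qquad\text{for }q\equiv1,2,3,0,$$

respectively. Then

$$\lambda_1+\dots+\lambda_p=0,\ 1,\ -M-1,\ -M-2\qquad\text{for }p\equiv0,1,2,3.\tag{2}$$

Take $\mu\in\{1,4\}$ and vectors $a_1,\dots,a_J$ and $g_2,\dots,g_J$ with

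$$\langle a_j,a_k\rangle=\delta_{jk},\qquad\langle g_j,a_k\rangle=\delta_{j-1,k},\qquad\langle g_j,g_k\rangle=\mu\delta_{jk}.\tag{3}$$

The simplest choice is $g_j=a_{j-1}$ with $\mu=1$. Take positive scales $W_1,\dots,W_J$ with $W_j\ge M^3W_{j-1}$, and set $W_0=0$ and $g_1=0$. The switch vectors are

$$\beta_{j,q}=W_ja_j+\lambda_qW_{j-1}g_j .\tag{4}$$

In a given state, let $S_j$ be the set of $q$ for which $(j,q)$ is on. Write

$$p_j=|S_j|,\qquad\Lambda_j=\sum_{q\in S_j}\lambda_q,\qquad u_j=p_j+\Lambda_{j+1},$$

with $p_0=\Lambda_{J+1}=0$. By (3),

$$\langle\beta_{j,q},z\rangle=W_j^2u_j+\lambda_qW_{j-1}^2(p_{j-1}+\mu\Lambda_j).$$

We can therefore choose the thresholds so that

$$\varphi_{j,q}=\begin{cases}
W_j^2(u_j-q+\frac32)+\lambda_qW_{j-1}^2(p_{j-1}+\mu\Lambda_j), & j=1\text{ or }q\text{ even},\\[2pt]
W_j^2(u_j-q+1)+W_{j-1}^2(p_{j-1}+\mu\Lambda_j-M+\frac12), & j\ge2,\ q\equiv1,\\[2pt]
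W_j^2(u_j-q+1)-W_{j-1}^2\big(p_{j-1}+\mu(\Lambda_j+M+1)-\frac12\big), & j\ge2,\ q\equiv3.
\end{cases}$$

We have $|\Lambda_j|\le M(M+3)/4\le M^2/2$. In each line, the second term is thus at most $6M^3W_{j-1}^2\le W_j^2/4$ in absolute value. The first term decides the sign unless it is zero, and in that case the second term is an odd multiple of $W_{j-1}^2/2$. Hence the counter is regular, and

$$|\varphi_{j,q}|\ge W_{j-1}^2/2\qquad(j\ge2).\tag{5}$$

The signs obey the following rules.

- **(R1)** The drive is positive if $q\le u_j$ and negative if $q\ge u_j+2$.
- **(R2)** If $q=u_j+1$, and $j=1$ or $q$ is even, the drive is positive.
- **(R3)** Let $j\ge2$, $\Lambda_{j+1}=0$, and $S_j=\{1,\dots,q-1\}$. For $q\equiv1$, the drive is positive exactly when level $j-1$ is full. For $q\equiv3$, it is positive exactly when level $j-1$ is empty.

Two consequences hold under both the plain and the greedy rule.

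- **(F)** If $\Lambda_{j+1}\ge0$ and level $j$ is full, then it has no unstable switch. This follows from (R1), together with (R2) for $q=M$ under the greedy rule.
- **(E)** If $\Lambda_{j+1}\le-M-1$, then the unstable switches of level $j$ are exactly those that are on. Indeed, $u_j\le-1$ for every choice of $S_j$.

### B. Analysis

*Lemma 2:* Under either rule, the only stable state of the counter is the one with all switches on. Reaching it from the empty state takes at least $m^J$ moves.

*Proof:*

*Step 1: Stable states.* The state with all switches on is stable by (2) and (F). Conversely, consider any stable state. We show by induction on $j$ that level $j$ is full whenever $\Lambda_{j+1}=0$.

In this case $u_j=p_j$, so (R1) forces $S_j=\{1,\dots,p_j\}$. Suppose that $q=p_j+1\le M$. By (R2), $j\ge2$ and $q$ is odd. If $q\equiv1$, then $\Lambda_j=0$, and level $j-1$ is full by induction. If $q\equiv3$, then $\Lambda_j=-M-1$, and level $j-1$ is empty by (E). In both cases (R3) makes $(j,q)$ unstable, a contradiction.

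Since $\Lambda_{J+1}=0$, level $J$ is full. Then $\Lambda_J=0$, so level $J-1$ is full, and so on.

*Step 2: The order of events in one level.* Consider a sequence of moves that starts with level $j$ empty and has $\Lambda_{j+1}=0$ throughout. The lower levels may start in any state. We claim that the following invariant holds: $S_j=\{1,\dots,p\}$ for some $p$, and, if $j\ge2$, level $j-1$ is full when $p\equiv1$ and empty when $p\equiv3$.

Assume the invariant before a move. Then only switch $p+1$ of level $j$ can be unstable. Under the plain rule this is (R1). Under the greedy rule, (R1) covers all other switches except $p$. For switch $p$, apply (R2) or (R3) to the state without it. So the move leaves $p$ unchanged or increases it by one.

Let $j\ge2$. If $p\equiv1$ after the move, then before it level $j-1$ was full, by (R3) or the invariant, and $\Lambda_j\in\{0,1\}$. By (F), that level is still full. If $p\equiv3$ after the move, or if $p$ has just become a multiple of 4, then before the move level $j-1$ was empty and $\Lambda_j\le-M-1$. By (E), it is still empty. This proves the invariant.

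*Step 3: Counting.* We show by induction that a sequence as in Step 2 needs at least $m^j$ moves to fill level $j$. For $j=1$ it needs at least $M\ge m$.

Let $j\ge2$ and $1\le i\le m$. In the first state with $p=4i$, level $j-1$ is empty by Step 2. In the last such state it is full by (R3). In all these states $\Lambda_j=0$, so at least $m^{j-1}$ moves separate the first from the last. Summing over $i$ gives $m^j$. The case $j=J$ proves the lemma. □

## IV. From Switches to Particles

All estimates in our constructions stay near a reference configuration $y^*$ on a parabola. For $\kappa>0$, let $y^*\in X$ be obtained by subtracting the centroid from the points

$$(l,\kappa l^2,0,\dots,0),\qquad l=1,\dots,n.$$

The space $V=\{b\in X:\langle b,y^*\rangle=0\}$ has dimension $D$.

A *block* is an interval $I=\{l_1,\dots,l_2\}$ of at least two targets. Let $l^+$ be the cyclic successor of $l$ in $I$, and let $P_I$ move each target $l\in I$ to position $l^+$. Let $V_I$ consist of the vectors in $V$ supported on $I$.

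*Definition 4 (Admissible vectors):* The set $C_I$ consists of the vectors $P_Ix-x$ such that $x$ is supported on $I$ and, among the permutations of $I$, exactly the identity and $P_I$ maximize $\langle y^*,Px\rangle$.

A centered vector supported on $I$ is *flat for $I$* if the first coordinate of every target is zero, and the partial sums of the second coordinates are all nonnegative or all nonpositive.

*Lemma 3:*

(a) $C_I$ is a nonempty open convex cone in $V_I$.

(b) If $I=\{1,\dots,n\}$ and $D\ge2$, then $C_I$ contains two orthonormal vectors.

(c) Every flat vector for $I$ is a limit, as $\kappa\to0$, of vectors in $C_I\cup(-C_I)$.

*Proof:* The vectors $x$ in Definition 4 are described by strict homogeneous linear inequalities within the subspace $\langle y^*,P_Ix-x\rangle=0$. The map $x\mapsto P_Ix-x$ sends this subspace onto $V_I$. Hence $C_I$ is an open convex cone in $V_I$.

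To exhibit elements, put

$$\nu_l=(\kappa(2l+1),-1,0,\dots,0)\quad(l_1\le l<l_2),\qquad \nu_{l_2}=(-\kappa(l_1+l_2),1,0,\dots,0).$$

Up to a term independent of $k$, the product $\langle\nu_l,y^*_k\rangle$ equals $-\kappa(k-l)(k-l-1)$ for $l<l_2$, and $\kappa(k-l_1)(k-l_2)$ for $l=l_2$. Over $k\in I$, it is therefore largest exactly at $k=l$ and $k=l^+$.

Only the identity and $P_I$ send every $l$ to $l$ or $l^+$. Thus $x_l=t_l\nu_l$ satisfies Definition 4 whenever all $t_l>0$. Coordinates $3,\dots,d$ of $x$ can be chosen freely, because they do not affect $\langle y^*,Px\rangle$.

Let $r_l$ have $\nu_l$ at target $l^+$, $-\nu_l$ at target $l$, and zero elsewhere. We have shown that

$$\sum_{l\in I}t_lr_l+v\in C_I\tag{6}$$

for all $t_l>0$ and every centered $v$ supported on $I$ whose first two coordinates vanish at every target. This completes (a).

For (b), if $n=2$, there are no strict inequalities and $C_I=V$. If $n\ge3$, the linearly independent vectors $r_1,r_2$ lie in the closure of $C_I$, and

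$$\langle r_1,r_2\rangle=-\langle\nu_1,\nu_2\rangle=-(15\kappa^2+1)<0 .$$

So $C_I$ contains independent vectors $b,b'$ with $\langle b,b'\rangle<0$. The segment between them contains a nonzero vector orthogonal to $b$. Normalizing this vector and $b$ gives (b).

For (c), we may assume that the partial sums $\sigma_l$ are nonnegative. In (6), take $t_l=\sigma_l+\kappa$, and let $v$ carry coordinates $3,\dots,d$ of the flat vector. Since $\sigma_{l_2}=0$, the result tends to the flat vector as $\kappa\to0$. □

The next lemma lets one particle carry several switches, provided their blocks are disjoint.

*Lemma 4:* Fix $\kappa$ and a regular switching system with $\beta_k\in C_{I_k}\cup(-C_{I_k})$. Suppose that its switches are divided into $G$ groups, with disjoint blocks $I_k$ within each group. For every $N\ge G+2$ and each of the two rules, there are $N$ equally weighted particles and distinct labelings $\pi(s)$, with $\pi(\emptyset)$ the identity, such that the following holds.

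(a) Under the plain rule, every partial step from $\pi(s)$ performs a move from $s$, and a step exists exactly when $s$ is not stable. The iterative algorithm performs the full moves from $\emptyset$, one per iteration.

(b) Under the plain rule, the local minima of MOSPA, up to reordering the targets, correspond bijectively to the stable states through $s\mapsto y_{\pi(s)}$. At each such point, $\pi(s)$ is the unique optimal labeling.

(c) Under the greedy rule, every greedy step from $\pi(s)$ performs a move from $s$, and a step exists exactly when $s$ is not stable.

*Proof:* The constants in $O(\cdot)$ below may depend on everything except the small parameter $\varepsilon>0$.

*Step 1: One switch.* Write $\beta_k=Q_kx_k-x_k$, where $x_k$ is supported on $I_k$, $Q_k$ is $P_{I_k}$ or its inverse, and exactly the identity and $Q_k$ are best at $y^*$ among the permutations of $I_k$. For $\beta_k\in-C_{I_k}$, this is obtained by applying $P_{I_k}$ to the vector in Definition 4.

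Since $y^*$ is not constant on $I_k$, there is a vector $v_k$ supported on $I_k$ with $\langle y^*,Q_kv_k-v_k\rangle=-c_k$. Put $\xi_k=\varepsilon x_k+\varepsilon^2v_k$ and $b_k=Q_k\xi_k-\xi_k$. Then

$$b_k=\varepsilon\beta_k+O(\varepsilon^2),\qquad\langle b_k,y^*\rangle=-\varepsilon^2c_k.\tag{7}$$

*Step 2: One group.* Partition the targets into the blocks of the group and singletons, and number these intervals from left to right. Let $h$ have the target $(i,0,\dots,0)$ at every position of the $i$th interval. The first coordinates of $y^*$ increase strictly. By the rearrangement inequality, exactly the permutations that preserve every interval maximize $\langle y^*,Ph\rangle$.

Hence, for a large constant $R$, the optimal permutations for $Rh+\sum_kx_k$ at $y^*$ are exactly the products $Q_A=\prod_{k\in A}Q_k$, where $A$ is a subset of the group. Give the group the vector

$$\xi=\varepsilon Rh+\sum_k\xi_k .$$

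For small $\varepsilon$, only the products $Q_A$ can be optimal for $\xi$ at a point $y=y^*+O(\varepsilon)$. Their scores are

$$\langle y,Q_A\xi\rangle=\langle y,\xi\rangle+\sum_{k\in A}\langle y,b_k\rangle.\tag{8}$$

*Step 3: All particles.* Add $N-G\ge2$ identical *anchor* vectors, chosen so that all $N$ vectors sum to $y^*$. Each anchor is $y^*/(N-G)+O(\varepsilon)$. The particles are these $N$ vectors multiplied by $N$, with weights $1/N$.

The labeling $\pi(s)$ applies $Q_k$ for each $k\in s$ and leaves the anchors unchanged. Its estimate is

$$y(s)=y^*+\sum_{k\in s}b_k .$$

The targets of $y^*$ are distinct, so the identity is the unique optimal permutation for an anchor near any fixed positive multiple of $y^*$. By (7),

$$\langle b_k,y(s)\rangle=\varepsilon^2\varphi_k(s)+O(\varepsilon^3).$$

By regularity and (8), each group particle has a unique optimal permutation at $y(s)$ when $\varepsilon$ is small. It is obtained by flipping all unstable switches of the group. Every step increases the norm of the estimate and so changes it. This proves (a).

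*Step 4: Local minima.* Let $y$ be a local minimum, so that $y=T(y)$. The anchors are identical and receive the same permutation in $T(y)$. Thus $y$ is within $O(\varepsilon)$ of a reordering of $y^*$. By the symmetry of MOSPA, we may assume $y=y^*+O(\varepsilon)$. Then $T(y)$ uses some labeling $\pi(s)$. Hence $y=y(s)$, and $s$ is stable.

Conversely, if $s$ is stable, then $\pi(s)$ is the unique optimal labeling near $y(s)$. By (1), $y(s)$ is a strict local minimum. Different stable states have different optimal labelings, so they give different points. These points are all near $y^*$, so none is a reordering of another. This proves (b).

*Step 5: The greedy rule.* Repeat Steps 1–3 with $c_k+\|\beta_k\|^2/2$ in place of $c_k$. Removing one anchor from $y(s)$ leaves a positive multiple of $y^*$, up to $O(\varepsilon)$. So the anchors never change.

Let $y'=y^*+O(\varepsilon)$ be $y(s)$ without the contribution of the particle that carries $k$. The vector $b_k$ is orthogonal to $h$ and to everything supported on the other blocks of its group. Also, $\|\xi_k+b_k\|=\|\xi_k\|$ gives $\langle b_k,\xi_k\rangle=-\|b_k\|^2/2$. Therefore

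$$\langle b_k,y'\rangle=\langle b_k,y(s\setminus\{k\})\rangle+\tfrac12\|b_k\|^2=\varepsilon^2\varphi_k(s\setminus\{k\})+O(\varepsilon^3),$$

where $\varphi_k$ refers to the original threshold. Now (8) proves (c). □

## V. General Lower Bound

A counter with $D$ levels needs every dimension of $V$, whereas the cone in Lemma 3 may be very thin. We therefore split most switches into two admissible *twins*, much as in dual-rail logic. The twins flip in the same iteration, and their unwanted components cancel. The direction used for this cancellation also carries the lowest level of the counter, so no dimension is lost.

*Theorem 1:* Let $n,d\ge2$, $m\ge1$, and $N\ge8(m+1)D+2$. There are $N$ equally weighted particles on which the iterative algorithm, started at the mean, takes at least $m^D$ iterations. For fixed $n$ and $d$, the worst-case number of iterations is therefore

$$\Theta\big(N^{(n-1)d-1}\big).$$

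*Proof:*

*Step 1: The two lowest levels.* Take $\kappa=1$ and $C=C_{\{1,\dots,n\}}$. By Lemma 3, $V$ has an orthonormal basis $a_1,\dots,a_D$ with $a_1\in C$ and, if $D\ge2$, $a_2\in C$. Choose $0<\delta\le1$ so that the closed balls of radius $\delta$ in $V$ around these one or two vectors lie in $C$.

Build the counter with

$$J=D,\qquad g_j=a_{j-1},\qquad W_1=1,\qquad W_j=\omega^j\ \ (j\ge2),\qquad\omega=M^3/\delta .$$

The vectors of level 1 equal $a_1$. Those of level 2 are $\omega^2(a_2+\lambda_q\omega^{-2}a_1)$. All of them lie in $C$.

*Step 2: Twins.* Replace each switch $(\beta,c)$ of a level $j\ge3$ by two switches with threshold $c/2$ and vectors

$$\beta^\pm=\frac\beta2\pm\frac{W_j}{\delta}a_1=\pm\frac{W_j}\delta\Big(a_1\pm\frac{\delta\beta}{2W_j}\Big).$$

Since $\|\beta\|\le2W_j$, we have $\beta^+\in C$ and $\beta^-\in-C$.

Call a state *paired* if every two twins are both on or both off. A paired state has the same position $z$ as the corresponding state of the counter. If the original switch has drive $\varphi$, its twins have drives

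$$\frac\varphi2\pm\frac{W_j}\delta\langle a_1,z\rangle .$$

Here $|\langle a_1,z\rangle|=|p_1+\Lambda_2|\le M^2$. By (5), and because $2j-2\ge j+1$,

$$\frac{|\varphi|}2\ge\frac{\omega^{2j-2}}4\ge\frac{\omega W_j}4>\frac{W_jM^2}\delta .\tag{9}$$

Both drives thus have the sign of $\varphi$. Under the plain rule, full moves therefore keep states paired and reproduce the full moves of the counter. A small change of the thresholds makes the new system regular without changing any sign in a paired state.

*Step 3: Particles.* There are at most $2MD=8(m+1)D$ switches. Apply Lemma 4(a) with one switch per group. By Lemma 2, at least $m^D$ iterations occur. Taking $m$ proportional to $N$ and using Lemma 1 gives the last claim. □

*Remark 2:* For two targets and fixed $d\ge3$, the exact algorithm of [1] runs in time $O(N^{d-1})$. The iterative algorithm, implemented with one pass over the particles per iteration, needs time $\Theta(N^d)$ in the worst case. So the worst case reverses the ranking that [1] observed for $d=3$.

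The same twins show that discarding all cells without a local minimum does not improve the order of the cell count.

*Theorem 2:* Under the assumptions of Theorem 1, there are $N$ equally weighted particles for which MOSPA has at least $(4m+5)^D$ local minima, no two of which are reorderings of each other. For fixed $n$ and $d$, the maximum number of local minima is $\Theta(N^D)$.

*Proof:* Keep $a_j$ and $W_j$ from the previous proof. For $1\le j\le D$ and $1\le q\le M$, give switch $(j,q)$ the vector $W_ja_j$ and the threshold $W_j^2(q-\frac12)$. Its drive is $W_j^2(p_j-q+\frac12)$. Under the plain rule, all $(M+1)^D$ states with $S_j=\{1,\dots,p_j\}$ for every $j$ are stable.

We have $|\varphi_{j,q}|\ge W_j^2/2$ and $|\langle a_1,z\rangle|\le M$, so (9) holds again. These states therefore remain stable when the switches of levels $j\ge3$ are replaced by twins and the system is made regular. Apply Lemma 4(b) and Lemma 1. □

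For given particles, call $A\subset\mathbb R^{nd}$ a *weight-independent candidate set* if, for every choice of positive weights, $T(a)$ is an MMOSPA estimate for some $a\in A$. The sets in Theorems 2 and 4 of [1] are constructed without using the weights.

*Corollary 1:* For fixed $n,d\ge2$, the smallest weight-independent candidate set has size $\Theta(N^D)$ in the worst case.

*Proof:* One point from each face in Lemma 1 gives the upper bound.

For the lower bound, take a simplex in $\mathbb R^{nd}$ with $y^*$ in its interior. Make it so small that $\langle x,Px'\rangle<\langle x,x'\rangle$ for all its points $x,x'$ and all $P\ne\mathrm{id}$. Add its $nd+1$ vertices to the particles of Theorem 2. Choose $\varepsilon$ so that every $y(s)$ lies in the interior of the simplex.

Fix a stable state $s$, and weight the vertices by the barycentric coordinates of $y(s)$. For the vertices alone, $\|y_\pi\|$ is largest exactly when they all receive the same permutation. Their only MMOSPA estimates are therefore $y(s)$ and its reorderings.

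Now give the original particles sufficiently small positive weights and normalize. Up to reordering, every MMOSPA estimate is then so close to $y(s)$ that $\pi(s)$ is the unique optimal labeling of the original particles there. By (1), a labeling that produces an MMOSPA estimate is optimal at that estimate. Hence some $a\in A$ induces $\pi(s)$, up to a common permutation. The anchors determine this permutation, so different stable states require different candidates. □

## VI. Arbitrary Update Orders

Twins must flip simultaneously, so another update order might escape Theorem 1. Flat vectors avoid twins, at the cost of $n-2$ levels.

*Theorem 3:* Let $n,d\ge2$, $m\ge1$, $J=(n-1)(d-1)$, and $N\ge4(m+1)J+2$.

(a) There are $N$ equally weighted particles on which every run of partial steps has at least $m^J$ steps, although MOSPA has only one local minimum up to reordering the targets.

(b) There are $N$ equally weighted particles on which every run of greedy steps has at least $m^J$ steps.

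*Proof:* For $1\le j<n$, let $a_j$ have the second coordinates

$$\frac1{\sqrt{j(j+1)}}\,(\underbrace{1,\dots,1}_{j},-j,0,\dots,0)$$

and all other coordinates zero. If $d\ge3$, let $a_n,\dots,a_J$ be an orthonormal basis of the centered vectors whose first two coordinates vanish at every target. Build the counter with $g_j=a_{j-1}$ and $W_j=\omega^j$.

For large $\omega\ge M^3$, every vector (4) is flat for $\{1,\dots,n\}$:

- For $j<n$, the partial sums of $a_j$ are positive at positions $1,\dots,j$. At later positions, the partial sums of both $a_j$ and $g_j$ vanish.
- For $j=n$, the second coordinates are a multiple of those of $a_{n-1}$.
- For $j>n$, the second coordinates vanish.

By Lemma 3(c) and Remark 1, for small $\kappa$ we can replace these vectors by admissible vectors or their negatives without changing any move. Apply Lemma 4 with $MJ$ groups of one switch each. Lemma 2 gives both the number of steps and the uniqueness of the local minimum. □

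For two targets, $J=D$. In that case no order of partial or greedy steps improves the worst-case number of steps of the iterative algorithm by more than a constant factor.

## VII. Special Case: Few Particles in the Plane

The preceding bounds require $N$ to grow with $n$. However, each level of the counter interacts only with its neighbors. We can therefore place the levels along the parabola and let one particle serve many of them.

*Theorem 4:* Let $d=2$, $n\ge5$, $m\ge1$, and $N\ge8m+10$. Then both conclusions of Theorem 3 hold with $J=\lfloor(n-2)/3\rfloor$. In particular, there are 26 equally weighted particles on which the iterative algorithm, started at the mean, takes at least $2^{\lfloor(n-2)/3\rfloor}$ iterations.

*Proof:* Let $f_l$ be the unit vector for the second coordinate of target $l$. Put

$$I_j=\{3j-2,\dots,3j+2\},\qquad a_j=\frac{f_{3j-2}-f_{3j+2}}{\sqrt2}\qquad(1\le j\le J),$$

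$$g_j=\sqrt2\,(f_{3j}-f_{3j-1})\qquad(2\le j\le J).$$

The $a_j$ have disjoint supports, and so do the $g_j$. The support of $g_j$ meets that of $a_k$ only for $k=j-1$. Thus (3) holds with $\mu=4$.

The partial sums of $a_j$ are positive at positions $3j-2,\dots,3j+1$ and zero elsewhere. Those of $g_j$ are nonzero only at position $3j-1$. With $W_j=\omega^j$ and large $\omega\ge M^3$, every $\beta_{j,q}$ is therefore flat for $I_j$. As before, Lemma 3(c) and Remark 1 let us assume $\beta_{j,q}\in C_{I_j}\cup(-C_{I_j})$.

Blocks whose indices differ by at least two are disjoint. Group the switches $(j,q)$ by $q$ and the parity of $j$. This gives at most $2M=8m+8$ groups, and Lemmas 2 and 4 prove the claim. The last statement is the case $m=2$. □

## VIII. Conclusion

For fixed $n,d\ge2$, the exponent $(n-1)d-1$ is the exact worst-case exponent for the iterative algorithm, for the number of local minima, and for weight-independent enumeration. Slow convergence does not require spurious local minima: it occurs for every update order on instances where the iteration ends at the exact MMOSPA estimate. With a growing number of planar targets, it occurs for a constant number of particles.

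Our examples depend on near ties between permutations and on the starting labels, so they do not contradict the fast convergence seen on sampled densities. For $n\ge3$, it remains open where between $(n-1)(d-1)$ and $(n-1)d-1$ the exponent for the best order of partial steps lies.

## References

[1] M. Baum, P. Willett, and U. D. Hanebeck, "Polynomial-time algorithms for the exact MMOSPA estimate of a multi-object probability density represented by particles," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi:10.1109/TSP.2015.2403292.

[2] D. Schuhmacher, B.-T. Vo, and B.-N. Vo, "A consistent metric for performance evaluation of multi-object filters," *IEEE Trans. Signal Process.*, vol. 56, no. 8, pp. 3447–3457, 2008.

[3] M. Guerriero, L. Svensson, D. Svensson, and P. Willett, "Shooting two birds with two bullets: How to find minimum mean OSPA estimates," in *Proc. 13th Int. Conf. Inf. Fusion*, 2010.

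[4] M. Baum, P. K. Willett, and U. D. Hanebeck, "On Wasserstein barycenters and MMOSPA estimation," *IEEE Signal Process. Lett.*, vol. 22, no. 10, pp. 1511–1515, 2015.

[5] M. Cuturi and A. Doucet, "Fast computation of Wasserstein barycenters," in *Proc. 31st Int. Conf. Mach. Learn.*, 2014, pp. 685–693.

[6] D. Degras, "Scalable feature matching across large data collections," arXiv:2101.02035, 2021.

[7] N. Kwak, "Principal component analysis based on L1-norm maximization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 30, no. 9, pp. 1672–1680, 2008.

[8] P. P. Markopoulos, S. Kundu, S. Chamadia, and D. A. Pados, "Efficient L1-norm principal-component analysis via bit flipping," arXiv:1610.01959, 2016.

[9] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," in *Proc. 10th Symp. Comput. Geom.*, 1994.

[10] D. Arthur and S. Vassilvitskii, "How slow is the k-means method?" in *Proc. 22nd Symp. Comput. Geom.*, 2006.

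[11] D. Arthur and S. Vassilvitskii, "Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method," *SIAM J. Comput.*, vol. 39, no. 2, pp. 766–782, 2009.

[12] A. Vattani, "k-means requires exponentially many iterations even in the plane," in *Proc. 25th Symp. Comput. Geom.*, 2009.

[13] B. Manthey and J. van Rhijn, "Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering," arXiv:2309.10368, 2023.

[14] F. Brüning, A. Driemel, A. Ergür, and H. Röglin, "On the number of iterations of the DBA algorithm," arXiv:2401.05841, 2024.

[15] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, no. 1, pp. 56–87, 1991.

[16] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*. Berlin, Germany: Springer, 1987.
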